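# The Cost of Exact Kriging Weights: Sharp Basis Sizes for Hilbert Space IMSE with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential designs based on integrated mean squared error (IMSE) require kernel integrals at every step. Zhu and Li (2026a) evaluate them in closed form by inserting a Hilbert space Gaussian process approximation, with $m$ sine functions per coordinate, while keeping the exact kriging weights. This paper determines how large $m$ must be for the Gaussian kernel with fixed hyperparameters, quasi-uniform designs of size $N\to\infty$, and boundary parameter $L=O(m)$. With a fixed nugget, in any dimension, the threshold for relative accuracy is $m\sim\pi^{-1}\log N$. Without a nugget, on an interval, it is $m\sim\pi^{-1}N\log N$. Below these thresholds, the surrogate exceeds the true maximum by a diverging factor outside a set of candidates of vanishing volume. Keeping the exact weights is what makes the thresholds so large. If the same approximation also supplies the weights, then $(4/\pi+\epsilon)\log N/\log\log N$ functions per coordinate suffice in the first setting, and the threshold in the second falls to $m\sim4N/\pi$.

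## 1 Introduction

When a simulator is expensive, a Gaussian process (GP) emulator is often built one run at a time. A standard rule chooses the input that most reduces the integrated posterior variance. This reduction, the IMSE acquisition, involves integrals of products of kernels, which are explicit only in special cases (Binois et al., 2019).

Zhu and Li (2026a) remove this obstacle with the *Hilbert space Gaussian process* (HSGP) of Solin and Särkkä (2020), an expansion of the kernel in $M=m^d$ sine functions on a box $(-L,L)^d$. Their surrogate is a *hybrid*. The expansion is used only where the integration variable appears, and the kriging weights remain exact. For the Gaussian kernel they bound the kernel error by $e^{-\pi m/2+o(m)}$. Their first version bounds the acquisition error for Matérn kernels. A revised version adds sufficient conditions for relative accuracy, also for the Gaussian kernel. I have seen only the summary of those conditions in its introduction, and do not compare constants. The questions here are how small $m$ can be in any such guarantee, and whether keeping the exact weights helps.

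Related analyses of Fourier features give upper bounds. Barnett et al. (2024) control the regression error for equispaced frequencies through the uniform kernel error. With nugget $\eta$, this route needs a kernel error below $\eta/N$, and hence order $\log(N/\eta)$ frequencies per coordinate. Shustin and Avron (2021), building on Avron et al. (2017), obtain spectral equivalence with polylogarithmically many Gauss–Legendre features when $\eta>0$. Zhu and Li (2026b) replace the kernel throughout in Bayesian quadrature, and study rates over Sobolev classes rather than agreement with the exact GP. The factorial decay of the noiseless posterior variance is known (Karvonen and Suzuki, 2022; Karvonen and Oates, 2026). It is the reason that relative accuracy is a demanding requirement.

This paper makes three contributions, all for the Gaussian kernel with fixed hyperparameters and $L=O(m)$.

- **Lower bound.** The threshold for the hybrid is found with its constant in the two settings of the table below, together with the exact exponent of the overestimate below it. The main step is to rule out cancellation between aliasing, truncation and the kriging correction.
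- **Improvement.** The *full* approximation, which uses the HSGP kernel everywhere, has the same closed form and needs asymptotically fewer basis functions, by an unbounded factor.
- **Limits of the improvement.** Its constant $4/\pi$ is sharp without a nugget on an interval. With a nugget, no finite-rank model reproduces the posterior variances with a smaller order of features.

| Quasi-uniform design | Hybrid | Full |
|---|---|---|
| Fixed $\eta>0$, any $d$ | threshold $m\sim\frac1\pi\log N$ | $m=(\frac4\pi+\epsilon)\frac{\log N}{\log\log N}$ suffices |
| $\eta=0$, $d=1$ | threshold $m\sim\frac1\pi N\log N$ | threshold $m\sim\frac4\pi N$ |

Section 2 defines the two approximations, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Sequential design with HSGP approximations

### 2.1 Gaussian process regression

Let $\Omega=[-B,B]^d$ and $k(x,x')=e^{-|x-x'|^2/2}$. A general length scale $\ell$ and variance $\sigma^2$ reduce to this case on replacing $(B,L,\eta)$ by $(B/\ell,L/\ell,\eta/\sigma^2)$. The process is observed at distinct points $X_N=\{x_1,\dots,x_N\}\subset\Omega$ with noise variance $\eta\ge0$. Put $K=(k(x_i,x_j))_{i,j}$ and $k_N(t)=(k(t,x_i))_i$. The kriging weights, posterior covariance and posterior variance are
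$$
w(t)=(K+\eta I)^{-1}k_N(t),\qquad r(x,t)=k(x,t)-\sum_i w_i(t)k(x,x_i),\qquad P^2(t)=r(t,t).
$$

**IMSE acquisition.** With $\|\cdot\|$ the norm of $L^2(\Omega)$ under Lebesgue measure,
$$
\operatorname{IMSE}(t)=\frac{\|r(\cdot,t)\|^2}{P^2(t)+\eta},
$$
where $t\notin X_N$ if $\eta=0$. Write $I^*=\sup_{t\in\Omega}\operatorname{IMSE}(t)$ and $\bar P=\max_\Omega P$.

**Designs.** A sequence of designs is *quasi-uniform* if its fill distance $h_N$ and its separation distance are both of order $N^{-1/d}$. The $\gamma$-stabilizing strategy of Zhu and Li (2026a) produces such designs by restricting candidates to $\Omega_\gamma=\{t\in\Omega:\operatorname{dist}(t,X_N)\ge\gamma h_N\}$, for a fixed $\gamma\in(0,1)$.

### 2.2 Hybrid and full approximations for IMSE

Let $\varphi$ be the standard normal density and $\Delta=\pi/(2L)$. For $d=1$ the HSGP kernel is
$$
\hat k(x,x')=4\Delta\sum_{j=1}^m\varphi(j\Delta)\sin\big(j\Delta(x+L)\big)\sin\big(j\Delta(x'+L)\big).\tag{1}
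$$
For $d>1$ it is the product of (1) over the coordinates. The hybrid approximation is
$$
\widehat{\operatorname{IMSE}}(t)=\frac{\|\hat r(\cdot,t)\|^2}{P^2(t)+\eta},\qquad \hat r(x,t)=\hat k(x,t)-\sum_iw_i(t)\hat k(x,x_i).
$$

The full approximation $\widetilde{\operatorname{IMSE}}$ is the reduction in integrated variance for the GP with kernel $\hat k$, which is the reduced-rank model of Solin and Särkkä (2020). Its kernel matrix, weights, covariance and variance are denoted by $\tilde K,\tilde w,\tilde r,\tilde P^2$. The closed form of Zhu and Li applies with $(\tilde w,\tilde P)$ in place of $(w,P)$. For $\eta>0$ it requires only an $M\times M$ linear system.

Both approximations are governed by
$$
\theta=\min\{2L,\ m\Delta\},\qquad\text{which satisfies}\qquad\theta^2\le\pi m.
$$
Equality holds for $L=\sqrt{\pi m}/2$, called the *balanced* choice.

## 3 Theory

Limits are taken as $N\to\infty$ with $B$ and $d$ fixed. The design and $\eta,m,L$ may depend on $N$. Throughout, $\epsilon\in(0,1)$ is fixed, the constants $c,C>0$ do not depend on $N$, and inequalities are asserted for large $N$.

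### 3.1 Thresholds for general designs

**Assumption 1.** $B<L\le Cm$.

**Assumption 2.** There are numbers $\Lambda=\Lambda_N\to\infty$ and candidate sets $T=T_N\subset\Omega$ of volume $|T|\ge c$ with the following property. For all $t\in T$ and $v\in\mathbb R^{N+1}$, with $x_0=t$,
$$
Q_t(v):=\sum_{i,j=0}^Nv_iv_jk(x_i,x_j)+\eta\sum_{i=1}^Nv_i^2\ \ge\ e^{-\Lambda}\|v\|_1^2 .
$$

**Assumption 3.** $\bar P^2\le e^{-\Lambda+o(\Lambda)}$.

Assumption 1 keeps the highest frequency away from zero. Zhu and Li impose $m>L$ in their Matérn acquisition bound. In Assumption 2, $e^\Lambda$ acts as a condition number. Assumption 3 says that the posterior variance is as small as this number permits, and it is used only for the lower bound. The corollaries below verify Assumptions 2 and 3 in concrete settings.

Define $n$ by $n\log n=\Lambda$, so that $n\sim\Lambda/\log\Lambda$.

**Theorem 1 (Threshold for the hybrid).** *Suppose Assumptions 1 and 2 hold.*

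*(a) If $\theta^2\ge(1+\epsilon)\Lambda$, then*
$$
\sup_{t\in T}\big|\widehat{\operatorname{IMSE}}(t)/\operatorname{IMSE}(t)-1\big|\le e^{-\epsilon\Lambda/3}.
$$

*(b) If $\theta^2\le(1-\epsilon)\Lambda$ and Assumption 3 holds, there are sets $Z_N$ with $|Z_N|\to0$ such that*
$$
\widehat{\operatorname{IMSE}}(t)\ge e^{\Lambda-\theta^2-o(\Lambda)}I^*\qquad\text{uniformly for }t\in\Omega\setminus Z_N .
$$
*The exponent is exact: $\widehat{\operatorname{IMSE}}(t)\le e^{\Lambda-\theta^2+o(\Lambda)}\operatorname{IMSE}(t)$ uniformly on $T$.*

Since $\theta^2\le\pi m$, the hybrid has threshold $m\sim\Lambda/\pi=(n\log n)/\pi$. The next result replaces $\log n$ by $4$.

**Theorem 2 (Accuracy of the full approximation).** *Suppose Assumptions 1 and 2 hold and $\theta^2\ge(4+\epsilon)n$. Then*
$$
(1-e^{-cn})(K+\eta I)\preceq\tilde K+\eta I\preceq(1+e^{-cn})(K+\eta I).
$$
*Moreover, every $t\in T$ satisfies $|\tilde P^2(t)/P^2(t)-1|\le e^{-cn}$ and*
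$$
\big|\widetilde{\operatorname{IMSE}}(t)-\operatorname{IMSE}(t)\big|\le e^{-cn}\min\Big\{I^*,\ \frac{\bar P^2}{P^2(t)}\operatorname{IMSE}(t)\Big\}.
$$

**Error representation.** Two identities explain the difference. Let $E=\hat k-k$ and $E(\mu,\nu)=\iint E\,d\mu\,d\nu$. Let $\mu_t=\delta_t-\sum_iw_i(t)\delta_{x_i}$ be the kriging residual, and define $\tilde\mu_t$ from $\tilde w$ in the same way. Then
$$
\hat r(x,t)-r(x,t)=E(\delta_x,\mu_t),\qquad \tilde r(x,t)-r(x,t)=E(\mu_x,\tilde\mu_t).\tag{2}
$$
A kriging residual is small on smooth functions. The hybrid applies one residual to the kernel error, and the full approximation applies two. Theorem 1(b) shows that no choice of $L$ allowed by Assumption 1 recovers the missing factor.

### 3.2 Basis sizes without noise/nugget

Call an approximation *accurate* on a set if its ratio to $\operatorname{IMSE}$ tends to one uniformly there. Say that the hybrid *diverges* if $\widehat{\operatorname{IMSE}}/I^*\to\infty$ uniformly outside sets of vanishing volume. For quasi-uniform designs and small $\gamma$ we have $|\Omega_\gamma|\ge c$, so divergence excludes accuracy on $\Omega_\gamma$.

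**Theorem 3 (The constant 4 is sharp).** *Let $d=1$ and $\eta=0$, let the design be arbitrary, and suppose Assumption 1 holds.*

*(a) $\operatorname{IMSE}(t)\ge e^{-o(N)}I^*$ uniformly for $t\in\Omega\setminus X_N$.*

*(b) If $\theta^2\le(4-\epsilon)N$, then $\widetilde{\operatorname{IMSE}}(t)\le e^{-cN}\operatorname{IMSE}(t)$ for all $t\in\Omega\setminus X_N$.*

**Corollary 1 (Interval).** *Let $d=1$ and $\eta=0$. Suppose the design is quasi-uniform and Assumption 1 holds.*

*(a) The hybrid is accurate on $\Omega_\gamma$ if $m\ge(1+\epsilon)\pi^{-1}N\log N$ and $L$ is balanced. It diverges if $m\le(1-\epsilon)\pi^{-1}N\log N$.*

*(b) The full approximation is accurate on $\Omega_\gamma$ if $m\ge(1+\epsilon)4N/\pi$ and $L$ is balanced. Its ratio to $\operatorname{IMSE}$ tends to zero uniformly if $m\le(1-\epsilon)4N/\pi$.*

For example, take $m=2N$ and balanced $L$. The full approximation has exponentially small relative error on $\Omega_\gamma$. The hybrid, built from the same $\hat k$, is too large by a factor $N^{N-o(N)}$ at most candidates.

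**Corollary 2 (Higher dimensions).** *Let $d\ge2$ and $\eta=0$, and suppose Assumption 1 holds.*

*(a) For every quasi-uniform sequence of designs there is a constant $C$ such that the following hold with balanced $L$. If $M\ge CN$, then $\sup_{\Omega_\gamma}|\widetilde{\operatorname{IMSE}}-\operatorname{IMSE}|=o(I^*)$. If $M\ge CN(\log N)^d$, the hybrid is accurate on $\Omega_\gamma$.*

*(b) There are quasi-uniform designs, of sizes $N=\binom{p+d}{d}$ with $p\to\infty$, on which the hybrid diverges whenever*
$$
M\le(1-\epsilon)\,\frac{d!}{(\pi d)^d}\,N(\log N)^d .
$$

### 3.3 Basis sizes with noise/nugget

**Corollary 3.** *Let $d\ge1$ and $N^{-C}\le\eta\le C$, and put $\Lambda_0=\log(N/\eta)$. Suppose the design is quasi-uniform and Assumption 1 holds.*

*(a) The hybrid is accurate on $\Omega$ if $m\ge(1+\epsilon)\Lambda_0/\pi$ and $L$ is balanced. It diverges if $m\le(1-\epsilon)\Lambda_0/\pi$.*

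*(b) If $m\ge(1+\epsilon)\frac4\pi\Lambda_0/\log\Lambda_0$ and $L$ is balanced, the full approximation is accurate on $\Omega$, and $\tilde P^2/P^2\to1$ uniformly on $\Omega$.*

*(c) Suppose a positive semidefinite kernel of rank $M$, used with the same nugget, reproduces the posterior variances at the design points uniformly up to a factor $1+o(1)$. Then $M\ge(1-o(1))(\Lambda_0/\log\Lambda_0)^d/d!$.*

Part (c) is the usual effective-dimension obstruction; see Janz et al. (2026) on the order of that quantity. Its role here is to show that the unmodified sine basis attains the optimal order. For fixed $\eta$, it does so when the kernel error bound is only $N^{-o(1)}$ and the variances being reproduced are $N^{-1+o(1)}$.

**Remark 1.** For nuggets in this range, Assumption 2 holds for every design with $\Lambda=\Lambda_0+O(1)$ and $T=\Omega$. Theorems 1(a) and 2 therefore need no condition on the design.

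**Remark 2.** The sequential experiments in the first version of Zhu and Li (2026a) let both $m$ and $L$ grow linearly in $\log N$. For a fixed length scale this keeps $\theta$ bounded. With a fixed nugget, Theorem 1(b) then gives an eventual overestimate by a factor $N^{1-o(1)}$. This asymptotic statement does not conflict with their finite-sample results.

## 4 Discussion

In the settings above, exact kriging weights raise the required number of sine functions per coordinate from order at most $n$ to order $n\log n$. A sharper analysis of the hybrid cannot close this gap. Computing the weights from the approximate kernel closes it.

The results assume exact arithmetic, fixed hyperparameters and a fixed domain. The $o(\Lambda)$ terms are only slowly dominated, so the thresholds are not finite-sample tuning rules. The lower bounds concern acquisition values, as needed for relative error guarantees or stopping rules. They do not show that the maximizer of an inaccurate surrogate is a poor design point. The best constant for the full approximation is not determined when $\eta>0$ or $d\ge2$.

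## Appendix: Proofs

### A.1 Entire functions

The following classical inequalities hold for a real polynomial $p$ of degree at most $J$ on $\mathbb R^d$ (Borwein and Erdélyi, 1995; Brudnyi and Ganzburg, 1973).

- **Markov:** $\sup_\Omega|\nabla p|\le CJ^2\sup_\Omega|p|$.
- **Bernstein:** $|p|\le C^J\sup_\Omega|p|$ on any fixed ball of $\mathbb C^d$. The coefficients of $p$ obey a bound of the same form.
- **Remez:** $\sup_\Omega|p|\le(4d|\Omega|/|A|)^J\sup_A|p|$ for measurable $A\subset\Omega$. If $d=1$ and $|\Omega\setminus A|\le s\le B$, the factor can be replaced by $e^{CJ\sqrt s}$.

**Lemma 1.** *Let $F$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$, with $|F(z)|\le e^{C_1(\Lambda+|z|^2)}$ for a fixed $C_1$.*

*(a) If $\sup_\Omega|F|\ge e^{-2\Lambda}$, then $|F|\ge\frac14\sup_\Omega|F|$ on a cube in $\Omega$ of side $cn^{-2}$. In particular, $\|F\|\ge cn^{-d}\sup_\Omega|F|$.*

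*(b) If $\rho$ is fixed and $A\subset\Omega$ has volume bounded below, then $\sup_{|z|\le\rho}|F|\le e^{Cn}\sup_A|F|+e^{-2\Lambda}$.*

*Proof.* Enlarge $\rho$ so that the ball contains $\Omega$. By Cauchy's estimate at radius $\sqrt\Lambda$, the homogeneous part of $F$ of degree $j$ is at most $e^{2C_1\Lambda}(\rho/\sqrt\Lambda)^j$ on the ball. Since $n\log\Lambda\ge\Lambda$, a Taylor polynomial of degree $O(n)$ approximates $F$ there within $e^{-3\Lambda}$. Markov's inequality for this polynomial gives (a). The Remez and Bernstein inequalities give (b). ∎

### A.2 The kernel error

Let $e_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$. Then $k(x,x')=\sum_\alpha e_\alpha(x)e_\alpha(x')$, and the $e_\alpha$ form an orthonormal basis of the reproducing kernel Hilbert space (RKHS) of $k$ (Steinwart et al., 2006). All kernels are extended analytically to complex arguments.

**Lemma 2.** *Under Assumption 1, for $z,z'\in\mathbb C^d$,*
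$$
|E(z,z')|\le C\exp\Big(|\operatorname{Im}z|^2+|\operatorname{Im}z'|^2-\tfrac12(\theta-|z|-|z'|)_+^2\Big).\tag{3}
$$
*Consequently $E(x,x')=\sum_{\alpha,\beta}E_{\alpha\beta}e_\alpha(x)e_\beta(x')$, where*
$$
|E_{\alpha\beta}|\le C(1+|\alpha|)^{d/4}(1+|\beta|)^{d/4}\exp\Big(-\tfrac12\big(\theta-\sqrt{|\alpha|}-\sqrt{|\beta|}\big)_+^2\Big).\tag{4}
$$

*Proof.* First let $d=1$ and $s=|\operatorname{Im}z|+|\operatorname{Im}z'|$. Poisson summation turns the series (1) with $m=\infty$ into the standard image sum (compare Khristenko et al., 2019)
$$
\sum_{l\in\mathbb Z}(-1)^l\exp\big(-\tfrac12(z-(-1)^lz'-2lL)^2\big).
$$
The term $l=0$ is $k(z,z')$. Each term has modulus at most $e^{s^2/2}$ times the Gaussian of the real part of its argument. For each parity of $l$, these real parts form a lattice of spacing $4L>4B$. Hence the terms $l\ne0$ contribute at most $Ce^{s^2/2}e^{-(2L-|z|-|z'|)_+^2/2}$.

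The terms of (1) with $j>m$ contribute at most
$$
4\Delta\sum_{j>m}\varphi(j\Delta)e^{j\Delta s}=4e^{s^2/2}\Delta\sum_{j>m}\varphi(j\Delta-s)\le Ce^{s^2/2}e^{-(m\Delta-s)_+^2/2}.
$$
Since $s^2/2\le|\operatorname{Im}z|^2+|\operatorname{Im}z'|^2$, this proves (3) for $d=1$. It also gives $|k|+|\hat k|\le Ce^{s^2/2}$. For $d>1$, telescope the difference of the two products.

The function $e^{(z\cdot z+z'\cdot z')/2}E(z,z')$ has Taylor coefficients $E_{\alpha\beta}/\sqrt{\alpha!\beta!}$. By (3), its modulus is at most $C\exp\big(\frac12(|z|^2+|z'|^2)-\frac12(\theta-|z|-|z'|)_+^2\big)$. Cauchy's estimate on $|z_i|=\sqrt{\alpha_i}$, $|z_i'|=\sqrt{\beta_i}$, together with $a!\,e^aa^{-a}\le e\sqrt{a+1}$, gives (4). ∎

For a finitely supported signed measure $\mu$ on $\Omega$, let $\|\mu\|_1$ be its total variation. Put $\mu(e_\alpha)=\int e_\alpha\,d\mu$ and $\|\mu\|_k^2=\iint k\,d\mu\,d\mu=\sum_\alpha\mu(e_\alpha)^2$.

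**Lemma 3.** *Fix $\lambda>1$ and put $[\mu]=\|\mu\|_k+e^{-(1+\lambda)\Lambda/4}\|\mu\|_1$. Under Assumption 1,*
$$
|E(\mu,\nu)|\le\tau_\lambda[\mu][\nu],\qquad\tau_\lambda=Cn^{2d}e^{-(\theta-2\sqrt{\lambda n})_+^2/2}+e^{-(\lambda-1)\Lambda/5}.
$$

*Proof.* The Cauchy–Schwarz inequality gives
$$
\sum_{|\alpha|\le\lambda n}(1+|\alpha|)^{d/4}|\mu(e_\alpha)|\le Cn^d[\mu].
$$
Since $\sup_\Omega|e_\alpha|\le(B\sqrt d)^{|\alpha|}/\sqrt{|\alpha|!}$, Stirling's formula gives
$$
\sum_{|\alpha|>\lambda n}(1+|\alpha|)^{d/4}|\mu(e_\alpha)|\le e^{-\lambda\Lambda/2+O(n)}\|\mu\|_1\le e^{-(\lambda-1)\Lambda/4+O(n)}[\mu].
$$
Insert (4) in $E(\mu,\nu)=\sum E_{\alpha\beta}\,\mu(e_\alpha)\nu(e_\beta)$. The terms with $|\alpha|,|\beta|\le\lambda n$ give the first part of $\tau_\lambda$. The others give the second, because $n=o(\Lambda)$. ∎

The lower bound rests on the function
$$
g(y)=2\Delta\sum_{j\text{ odd},\ |j|\le m}\varphi(y+j\Delta).
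$$
By (1), $g(y)=e^{-y^2/2}\hat k(0,\mathrm iy)$ when $d=1$. The same transform of the exact kernel is the constant $1$. The next lemma shows that aliasing and truncation cannot cancel in the derivatives of $g$.

**Lemma 4.** *Suppose Assumption 1 holds and $\theta^2\le\Lambda$. Then $g(0)\ge c$. For even integers $a\ge2$ with $a=O(n)$,*
$$
\max_{b\in\{a,a+2\}}\ \max_{y\in[-\Delta,\Delta]}\frac{|g^{(b)}(y)|}{\sqrt{b!}}\ge e^{-\theta^2/2-o(\Lambda)}.
$$

*Proof.* The intervals $[(j-1)\Delta,(j+1)\Delta]$, for odd $j$ with $|j|\le m$, tile an interval $[-R,R]$ with $m\Delta\le R\le(m+1)\Delta$. Assumption 1 gives $R\ge c$ and $\Delta\le C$. Hence $g(0)\ge2\int_\Delta^{R+\Delta}\varphi\ge c$.

For $\xi=2lL$ with $l\in\mathbb Z$, we have $e^{\mathrm i\xi j\Delta}=(-1)^l$ for every odd $j$. Therefore
$$
\max_{[-\Delta,\Delta]}|g^{(b)}|\ge\Big|\frac1{2\Delta}\int_{-\Delta}^{\Delta}g^{(b)}(y)e^{\mathrm i\xi y}dy\Big|=\Big|\int_{-R}^R\varphi^{(b)}(s)e^{\mathrm i\xi s}ds\Big|.\tag{5}
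$$
Fix $\delta>0$.

*Case 1: $(m\Delta)^2\le\theta^2+\delta\Lambda$.* Take $\xi=0$. Let $H_j$ be the Hermite polynomials orthonormal for $\varphi$. For even $b$, the right side of (5) equals $2\sqrt{(b-1)!}\,|H_{b-1}(R)|\varphi(R)$. At the point $R$, the three-term recurrence and the Christoffel–Darboux identity read
$$
RH_a=\sqrt{a+1}\,H_{a+1}+\sqrt a\,H_{a-1},\qquad 1\le\sum_{j\le a}H_j^2=(a+1)H_a^2-\sqrt{a(a+1)}\,H_{a-1}H_{a+1}.
$$
Since $R\ge c$, they imply $\max\{|H_{a-1}(R)|,|H_{a+1}(R)|\}\ge c/a$. So one of $b=a,a+2$ gives the lower bound $\sqrt{b!}\,e^{-(\theta^2+\delta\Lambda)/2-o(\Lambda)}$ in (5).

*Case 2: $(m\Delta)^2>\theta^2+\delta\Lambda$.* Now $\theta=2L$. Take $b=a$, and let $\xi$ be the least multiple of $2L$ with $\xi\ge\sqrt a$. Then $\xi\le\theta+\sqrt a$. The last integral in (5), extended to all of $\mathbb R$, has modulus
$$
\xi^ae^{-\xi^2/2}\ge\sqrt{a!}\,e^{-\theta^2/2-o(\Lambda)}.
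$$
Cauchy's estimate at radius $\sqrt a$ gives $|\varphi^{(a)}(s)|\le\sqrt{a!}\,e^{a/2}\varphi(|s|-\sqrt a)$ for $|s|\ge\sqrt a$. The part $|s|>R$ is therefore at most $\sqrt{a!}\,e^{-(\theta^2+\delta\Lambda)/2+o(\Lambda)}$, which is negligible.

Since $\delta$ is arbitrary, the lemma follows. ∎

### A.3 Proof of Theorem 1

**Consequences of Assumption 2.** For every $t\in\Omega$ we have $P^2(t)=Q_t(1,-w(t))$, so $\|\mu_t\|_k\le P(t)$. Assumption 2 gives
$$
1+\|w(t)\|_1\le e^{\Lambda/2}P(t),\qquad[\mu_t]\le2P(t)\qquad(t\in T).\tag{6}
$$
In particular $P^2\ge e^{-\Lambda}$ on $T$.

Taking $v_0=0$ shows that $\|v\|_1\le e^\Lambda\|(K+\eta I)v\|_\infty$ for $v\in\mathbb R^N$. Hence $\|w(z)\|_1\le2e^{\Lambda+|z|^2}$ on $\mathbb C^d$. With (3), this verifies the growth condition of Lemma 1 for $r$ and $\hat r$ in either variable, when the other lies in $\Omega$.

Lemma 1(a) and the inequality $|r(x,t)|\le P(x)P(t)$ now give
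$$
cn^{-d}P^2(t)\le\|r(\cdot,t)\|\le C\bar PP(t).\tag{7}
$$
The lower bound holds whenever $P^2(t)\ge e^{-\Lambda}$, and the upper bound holds on all of $\Omega$.

**Upper bounds.** Put $D=\hat r-r$, so that $D(x,t)=E(\delta_x,\mu_t)$ by definition. Use Lemma 3 with $\lambda=6$, for which
$$
\tau_6\le\exp\big(-\tfrac12\min\{\theta^2,2\Lambda\}+o(\Lambda)\big).
$$
For $t\in T$, (6) gives $|D(x,t)|\le4\tau_6P(t)$. By (7),
$$
\frac{\|D(\cdot,t)\|}{\|r(\cdot,t)\|}\le\exp\Big(\tfrac12\big(\Lambda-\min\{\theta^2,2\Lambda\}\big)+o(\Lambda)\Big).
$$
The two acquisitions have the same denominator. This proves (a) and the last assertion of (b).

**Lower bound.** Let $\theta^2\le(1-\epsilon)\Lambda$ and fix $\delta\in(0,\epsilon/2)$.

*Step 1: the kriging correction has small coefficients.* We have
$$
D(0,t)=E(0,t)-\sum_iv_ik(t,x_i),\qquad v=(K+\eta I)^{-1}\big(E(0,x_i)\big)_i .
$$
Let $\nu=\sum_iv_i\delta_{x_i}$ and $q^2=v^\top(K+\eta I)v=E(\delta_0,\nu)$. Assumption 2 gives $\|v\|_1\le e^{\Lambda/2}q$ and $[\nu]\le2q$. Lemma 3 then gives $q^2\le4\tau_6q$, and so
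$$
\|v\|_1\le e^{(\Lambda-\theta^2)/2+o(\Lambda)}.\tag{8}
$$

*Step 2: a high derivative is unaffected by the correction.* Define
$$
\Psi(y)=e^{-y^2/2}D\big(0,(\mathrm iy,0,\dots,0)\big)=g(0)^{d-1}g(y)-1-\sum_jv_je^{-|x_j|^2/2}e^{\mathrm iyx_{j1}},
$$
where $x_{j1}$ is the first coordinate of $x_j$. Apply Lemma 4 with $a=2\lceil(1+\delta)n/2\rceil$. It supplies $b\in\{a,a+2\}$ and $y\in[-\Delta,\Delta]$ with
$$
|\Psi^{(b)}(y)|\ge\sqrt{b!}\,e^{-\theta^2/2-o(\Lambda)}-B^b\|v\|_1 .
$$
Here $\sqrt{b!}=e^{(1+\delta)\Lambda/2+O(n)}$, so the second term is negligible by (8). Cauchy's estimate on the unit circle about $y$ gives a point where $|\Psi|\ge|\Psi^{(b)}(y)|/b!$. Hence, for $\rho=1+\pi/(2B)$,
$$
\sup_{|z|\le\rho}|D(0,z)|\ge e^{-\theta^2/2-(1+\delta)\Lambda/2-o(\Lambda)}.\tag{9}
$$

*Step 3: return to real candidates.* Put $\zeta=e^{-\theta^2/2-(1+2\delta)\Lambda/2}$, which satisfies $\zeta\ge e^{-\Lambda+(\epsilon/2-\delta)\Lambda}$. Let $Z=\{t\in\Omega:|D(0,t)|\le\zeta\}$. If $|Z|$ were bounded below along a subsequence, Lemma 1(b) would contradict (9). Thus $|Z|\to0$.

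For $t\notin Z$, Lemma 1(a) gives $\|D(\cdot,t)\|\ge cn^{-d}\zeta$. Assumption 3 and (7) give $\|r(\cdot,t)\|\le e^{-\Lambda+o(\Lambda)}$, which is negligible in comparison. So $\|\hat r(\cdot,t)\|\ge cn^{-d}\zeta$. By (7) and the monotonicity of $s\mapsto s/(s+\eta)$, we also have $I^*\le C\bar P^4/(\bar P^2+\eta)$. Therefore
$$
\frac{\widehat{\operatorname{IMSE}}(t)}{I^*}\ge\frac{\|\hat r(\cdot,t)\|^2}{C\bar P^4}\ge e^{\Lambda-\theta^2-2\delta\Lambda-o(\Lambda)}.
$$
Letting $\delta$ decrease to zero slowly enough with $N$ proves (b). ∎

### A.4 Proof of Theorem 2

Take $\lambda=1+\epsilon/8$ in Lemma 3, so that $\tau:=\tau_\lambda\le e^{-cn}$. Let $t\in T$, and let $\tilde Q_t$ be $Q_t$ with $\hat k$ in place of $k$. By Assumption 2, the measure $\mu=\sum_{i=0}^Nv_i\delta_{x_i}$ satisfies $[\mu]^2\le4Q_t(v)$. Hence
$$
|\tilde Q_t(v)-Q_t(v)|\le4\tau Q_t(v).
$$
Setting $v_0=0$ gives the matrix inequality. Minimizing over $v$ with $v_0=1$ gives the variance bound. Evaluating at the minimizer of $\tilde Q_t$ gives $[\tilde\mu_t]\le3P(t)$.

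Next, apply Lemma 1(b) with $A=T$ to each function $\sum_i\pm w_i$. By (6) and $e^{\Lambda/2}\bar P\ge1$, this gives $\|\mu_x\|_1\le e^{\Lambda/2+Cn}\bar P$ for every $x\in\Omega$. Since $\lambda>1$, it follows that $[\mu_x]\le2\bar P$.

The identities $r(x,x_i)=\eta w_i(x)$ and $\tilde r(x_i,t)=\eta\tilde w_i(t)$ imply
$$
\iint k\,d\mu_x\,d\tilde\mu_t=r(x,t)-\eta\,w(x)^\top\tilde w(t),\qquad\iint\hat k\,d\mu_x\,d\tilde\mu_t=\tilde r(x,t)-\eta\,w(x)^\top\tilde w(t).
$$
Subtracting proves the second identity in (2). Lemma 3 gives $|\tilde r(x,t)-r(x,t)|\le6\tau\bar PP(t)$. With (7) and the variance bound, we obtain
$$
\big|\widetilde{\operatorname{IMSE}}(t)-\operatorname{IMSE}(t)\big|\le C\tau U(t),\qquad U(t)=\frac{\bar P^2P^2(t)}{P^2(t)+\eta}.
$$
By (7), $U(t)\le Cn^{2d}\bar P^2P^{-2}(t)\operatorname{IMSE}(t)$. If $t_*$ maximizes $P$, then also $U(t)\le U(t_*)\le Cn^{2d}I^*$. Decreasing $c$ absorbs the polynomial factors. ∎

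### A.5 Proof of Theorem 3

Let $\Pi(z)=\prod_i(z-x_i)$ and $V=\sup_\Omega|\Pi|/\sqrt{N!}$. For either kernel, the posterior standard deviation at $t$ is the largest value of $f(t)$ over functions $f$ in the RKHS unit ball that vanish on $X_N$.

Such an $f$ is entire, and $|f(z)|^2$ is at most the kernel evaluated at $(z,\bar z)$. By (3), for either kernel,
$$
u(z):=\log|f(z)|-(\operatorname{Im}z)^2\le C .
$$
The function $G(z)=\sqrt{N!}\,e^{z^2/2}f(z)/\Pi(z)$ is entire, and
$$
\log|G(z)|=u(z)+\tfrac12|z|^2+\tfrac12\log N!-\log|\Pi(z)|.\tag{10}
$$
On the circle $\Gamma=\{|z|=\sqrt N\}$, Stirling's formula gives $\log|G|=u+O(\sqrt N)$. By the maximum principle,
$$
|G(z)|\le e^{C\sqrt N}\qquad(|z|\le\sqrt N).\tag{11}
$$

**(a)** By (11), $\bar P\le e^{C\sqrt N}V$, and so $I^*\le e^{O(\sqrt N)}V^2$. The function $\Pi(x)e^{-x^2/2}$ has RKHS norm at most
$$
\sum_j\binom NjB^j\sqrt{(N-j)!}\le\sqrt{N!}\,e^{B\sqrt N}.
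$$
Comparison with this function shows that the extremal function $f=r(\cdot,t)/P(t)$ has $|G(t)|\ge e^{-B\sqrt N}$.

By (11), the Taylor polynomial of $G$ of degree $\lceil\sqrt N\rceil$ has error at most $e^{-c\sqrt N\log N}$ on $\Omega$. Fix $s\in(0,B)$. The first Remez inequality shows that $|G|\ge e^{-C_s\sqrt N}$ outside a set of measure $s/2$. The second shows that $|\Pi|\ge\frac12e^{-CN\sqrt s}\sup_\Omega|\Pi|$ on a set of measure at least $s$. Both bounds hold on a set of measure at least $s/2$, so
$$
\operatorname{IMSE}(t)=\|f\|^2\ge cs\,e^{-2CN\sqrt s-2C_s\sqrt N}V^2 .
$$
Since $s$ is arbitrary, $\operatorname{IMSE}(t)\ge e^{-o(N)}V^2$ uniformly in $t$. This proves (a).

**(b)** Now take $f$ for the kernel $\hat k$. Write $\theta\le2(1-\kappa)\sqrt N$ with a fixed $\kappa\in(0,1)$. We show that $u\le-cN$ on an arc of $\Gamma$ of fixed angle.

Suppose first that $\theta=m\Delta$. For $y=\operatorname{Im}z\ge(1-\kappa/2)\sqrt N$, formula (1) gives
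$$
e^{2u(z)}\le4\Delta\sum_{j=1}^m\varphi(2y-j\Delta)\le Ce^{-\kappa^2N/2}.
$$
This provides the arc.

Suppose instead that $\theta=2L$. Let $L'$ be the largest odd multiple of $L$ not exceeding $(1-\kappa)\sqrt N$. Then $L'\ge(1-\kappa)\sqrt N/3$. Every basis function is odd about $L'$, so $u(z)=u(2L'-z)$. The map $z\mapsto2L'-z$ sends an arc of $\Gamma$ of fixed angle around $\sqrt N$ into a disc $|z|\le\varrho\sqrt N$, with $\varrho<1$ fixed. On that disc, (10) and (11) give
$$
u(z)\le N\big(\log\chi+\tfrac12-\tfrac12\chi^2\big)+O(\sqrt N),\qquad\chi=\frac{|z|+B}{\sqrt N}.
$$
The bracket is strictly increasing on $(0,1]$ and vanishes at $1$. Thus $u\le-cN$ on the disc, and hence on the arc.

In both cases, Poisson's inequality for the subharmonic function $\log|G|$ gives $|G|\le e^{-cN}$ on $\Omega$. Therefore $\sup_\Omega\tilde P\le e^{-cN}V$. Since $\widetilde{\operatorname{IMSE}}(t)\le\int_\Omega\tilde P^2$, the lower bound obtained in (a) completes the proof. ∎

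### A.6 Proofs of Corollaries 1 and 2

**Lemma 5.** *Let $\eta=0$ and $p=p_N\to\infty$.*

*(a) Suppose $|T|\ge c$ and, for each $t\in T$, the $N+1$ points of $X_N\cup\{t\}$ have Lagrange polynomials of degree at most $p+1$ that are bounded by $C^p$ on $\Omega$. Then Assumption 2 holds with $\Lambda=p\log p+O(p)$, and $n\sim p$.*

*(b) Suppose also that some rule $f\mapsto\sum_il_i(t)f(x_i)$ reproduces polynomials of degree at most $p$, with $\sum_i|l_i(t)|\le C^p$ on $\Omega$. Then Assumption 3 holds.*

*Proof.* (a) Let $\mu=\sum_{i=0}^Nv_i\delta_{x_i}$, and let $\sum_\alpha b_\alpha x^\alpha$ be the Lagrange polynomial of $x_i$. Bernstein's inequality gives $|b_\alpha|\le C^p$. Hence
$$
|v_i|e^{-|x_i|^2/2}=\Big|\sum_\alpha b_\alpha\sqrt{\alpha!}\,\mu(e_\alpha)\Big|\le C^p\sqrt{p!}\,\|\mu\|_k .
$$
Sum over the at most $\binom{p+1+d}{d}$ points.

(b) The measure $\mu=\delta_t-\sum_il_i(t)e^{(|x_i|^2-|t|^2)/2}\delta_{x_i}$ annihilates $e_\alpha$ for $|\alpha|\le p$, and $\|\mu\|_1\le C^p$. So $P^2(t)\le\|\mu\|_k^2\le C^p/p!$. ∎

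For a quasi-uniform design, take $T=\{t\in\Omega:\operatorname{dist}(t,X_N)\ge cN^{-1/d}\}$. For small $c$, this set contains $\Omega_\gamma$ and has at least half the volume of $\Omega$.

**Corollary 1.** For $t\in T$, the points of $X_N\cup\{t\}$ are $c/N$-separated. Number them $0,\dots,N$ in increasing order. The $j$th Lagrange polynomial is then bounded by
$$
\frac{(2BN/c)^N}{j!\,(N-j)!}\le C^N.
$$
The same estimate applies to $X_N$ alone. Lemma 5 with $p=N-1$ gives Assumptions 2 and 3, with $\Lambda\sim N\log N$ and $n\sim N$. Part (a) follows from Theorem 1, and part (b) from Theorems 2 and 3. ∎

**Corollary 2(a).** For $|x|\le\operatorname{diam}\Omega$, define $\psi$ by $\sin\psi=|x|/\operatorname{diam}\Omega$, and put
$$
b(x)=\Big(\frac{\sin J\psi}{J\sin\psi}\Big)^{2d}.
$$
This is a polynomial in $x$ of degree $2d(J-1)$. It satisfies $b(0)=1$ and $0\le b(x)\le\min\{1,C(J|x|)^{-2d}\}$.

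Take $J=\lceil C'N^{1/d}\rceil$ with $C'$ large. By separation, the matrix $(b(x_i-x_j))_{i,j=0}^N$ has off-diagonal column sums at most $1/2$. Its inverse therefore has absolute column sums at most $2$. This yields Lagrange polynomials of degree $O(N^{1/d})$ that are bounded by $2$. Lemma 5(a) gives $\Lambda=O(N^{1/d}\log N)$ and $n=O(N^{1/d})$. Apply Theorems 1(a) and 2. ∎

**Corollary 2(b).** Let $z_0,\dots,z_p$ be the equispaced points of $[-B,B]$, ordered so that the first $\lfloor p/d\rfloor+1$ of them are every $d$th grid point. Put
$$
X_N=\{(z_{\alpha_1},\dots,z_{\alpha_d}):|\alpha|\le p\}.
$$
This set lies in a grid of spacing $2B/p$ and contains the coarser grid of spacing $2Bd/p$. It is therefore quasi-uniform.

Truncate the tensor-product Newton interpolation formula to $|\alpha|\le p$. The result uses only values on $X_N$. It interpolates there, because the omitted Newton polynomials vanish on $X_N$. It reproduces polynomials of degree at most $p$, because the omitted divided differences annihilate them.

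A univariate divided difference of order $a$ on this grid has absolute weights summing to at most $(p/B)^a/a!$. The corresponding Newton factor is at most $(2B)^a$, and $(2p)^a/a!\le e^{2p}$. So the Lagrange polynomials $l_i$ satisfy $\sum_i|l_i|\le Ne^{2dp}\le C^p$ on $\Omega$.

For this design, take $T=\{t\in\Omega:\min_j|t_1-z_j|\ge B/(2p)\}$, which has half the volume of $\Omega$. For $t\in T$, the polynomial $l_0(y)=\prod_{j=0}^p(y_1-z_j)/(t_1-z_j)$ is bounded by $C^p$, as in Corollary 1. The polynomials $l_0$ and $l_i-l_i(t)l_0$ are Lagrange polynomials for $X_N\cup\{t\}$.

Both parts of Lemma 5 now apply, with $\Lambda\sim p\log p$. Since $p^d\sim d!\,N$, we have $(\Lambda/\pi)^d\sim d!\,(\pi d)^{-d}N(\log N)^d$. Theorem 1(b) completes the proof. ∎

### A.7 Proof of Corollary 3

For any design and any $t\in\Omega$, the Cauchy–Schwarz and triangle inequalities give
$$
\sum_{i\ge1}|v_i|\le\sqrt{NQ_t(v)/\eta},\qquad|v_0|\le\sqrt{Q_t(v)}+\sum_{i\ge1}|v_i|.
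$$
Thus Assumption 2 holds with $T=\Omega$ and $\Lambda=2\log(1+2\sqrt{N/\eta})=\Lambda_0+O(1)$.

For a quasi-uniform design, $h_N=o(n^{-2})$. A cube in $\Omega$ of side $cn^{-2}$ therefore contains at least $cNn^{-2d}$ design points. Every $F$ as in Lemma 1(a) consequently satisfies
$$
\sum_iF(x_i)^2\ge cNn^{-2d}\sup_\Omega F^2.\tag{12}
$$

**(a) and (b).** For $F=r(\cdot,t)$, the left side of (12) equals $\eta^2|w(t)|^2\le\eta P^2(t)$, while $\sup_\Omega F^2\ge P^4(t)$. Together with (6), this gives
$$
e^{-\Lambda}\le P^2(t)\le Cn^{2d}e^{-\Lambda}\qquad(t\in\Omega).
$$
So Assumption 3 holds and $\bar P^2/P^2(t)\le Cn^{2d}$. Apply Theorems 1 and 2.

**(c).** For any kernel with matrix $K'$, the posterior variances at the design points sum to $\eta\operatorname{tr}[K'(K'+\eta I)^{-1}]$. This is at most $\eta M$ if the rank is at most $M$. It remains to bound the corresponding trace for $K$ from below.

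Fix $\delta\in(0,1)$ and put $a=\lfloor(1-\delta)n\rfloor$. Let $F=\sum_{|\alpha|\le a}f_\alpha e_\alpha$ with $\sum f_\alpha^2=1$. The polynomial $e^{|x|^2/2}F(x)$ has a coefficient of modulus at least $cn^{-d/2}/\sqrt{a!}$. Bernstein's inequality gives $\sup_\Omega F^2\ge e^{-(1-\delta)\Lambda-O(n)}$. Then (12) gives
$$
\sum_iF(x_i)^2\ge\eta\,e^{\delta\Lambda-O(n)}.
$$
Since $K\succeq\mathbf E\mathbf E^\top$ for the matrix $\mathbf E=(e_\alpha(x_i))_{i,\,|\alpha|\le a}$, at least $\binom{a+d}{d}$ eigenvalues of $K$ are this large. Hence
$$
\operatorname{tr}[K(K+\eta I)^{-1}]\ge(1-o(1))(1-\delta)^dn^d/d!.
$$
Let $\delta\to0$. ∎
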